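# The limit experiment of large scale correlation detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines what $n\ge3$ Gaussian samples reveal about a large $p\times p$ correlation matrix once the labels of the variates are discarded. For eigenvalues in $[\delta,K]$, with $\delta\le1/2$ and $K^{C_0}(C_\varepsilon/\delta)^{n+C_0}\le p^{1-\varepsilon}$, the unlabeled U-scores are shown to be asymptotically equivalent, in Le Cam's sense, to independent scaled chi-square variables. The scales depend only on the histogram of the correlations. No sparsity or block structure is assumed. For $n\to\infty$, $\delta\to0$ and fixed $K\ge3$, the equivalence has a sharp threshold at $n\log(1/\delta)=\log p$. For fixed $n$ and $\delta$, correlation is consistently detectable if and only if $p^{-1}\sum_{i\ne j}(\rho_{ij}+\rho_{ij}^2)\to\infty$. When this quantity is bounded and $K=o(\sqrt p)$, we find the optimal test and its limiting ROC curve.**

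## I. Introduction

Gene expression studies and similar applications often measure thousands of variates on a handful of samples. For this regime, Bassi and Hero [1] proposed to map the variates to points on a sphere, the U-scores of [2], to discard their labels, and to test the resulting cloud of points for uniformity. Their proposal raises three questions. Which correlation matrices can be detected from the cloud? What is the best test? What else does the cloud reveal about the matrix?

Earlier work gives partial answers. The minimax Frobenius separation $\sqrt{p/n}$ is established in [3], and for correlation matrices with bounded $p/n$ in [4]. These are worst-case rates, and do not give the optimal power at fixed $n$. For a hidden matching between two samples, the detection threshold and the optimal power are obtained in [5], [6]. For general matrices, [7], [8] show that the *covariance* of the empirical distribution is governed by the moments of the correlations. This leaves open whether finer features of the cloud carry further information.

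This work shows that they do not, under spectral conditions on the matrix. The whole cloud can be simulated, in total variation, from a sequence of independent chi-square variables. Every decision problem with bounded loss thus reduces to an explicit one.

The main step is a comparison between two shuffled samples of independent points. Related Gaussian approximations are known on finite alphabets [9], [10], and total variation bounds for low-degree symmetric statistics of noisy data are given in [11]. On general alphabets, the bounds of [12], [13] are exponential in a channel capacity, which here may be a power of $p$. Our comparison holds for capacities up to nearly $\sqrt p$. It builds on the signed expansions of [14] and on the "blanket" of uniform points used in [15].

Section II describes the data set in spherical harmonics. Section III states the equivalence, from which Sections III-A and III-B derive the optimal test and the detection criterion. Section IV shows where the equivalence fails. The technical lemmas are in the Appendix.

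## II. The harmonics of correlation

Consider $n\ge3$ independent drawings from a $p$-variate normal law with arbitrary means, arbitrary positive variances, and correlation matrix $R=(\rho_{ij})$. Set $m=n-1$ and
$$s_k=\frac1p\sum_{i\ne j}\rho_{ij}^k,\qquad s(R)=1+|s_1|+s_2 .$$
The Schur product theorem gives $s_k\ge-1$. Also $s(R)\le2\lambda_{\max}(R)$. The letters $C,c$ denote positive absolute constants.

### A. Unlabeled U-scores

The U-scores [2] are $U_i=X_i/|X_i|$, where $X_1,\dots,X_p\in\mathbb R^m$ are centered and jointly Gaussian, with $\mathrm{cov}(X_i,X_j)=\rho_{ij}I$. The sample correlations are $r_{ij}=\langle U_i,U_j\rangle$. A *cloud* is an unordered collection of points. The resampled data set of [1] amounts to the cloud $\mathbb V=\{U_1,\dots,U_p\}$, whose law is denoted by $P_R$.

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^m$, and let $\|\cdot\|$ be the norm of $L^2(\sigma)$ or $L^2(\sigma^{\otimes k})$. The mean-zero functions form the space $H=\bigoplus_{\ell\ge1}H_\ell$, where $H_\ell$ consists of the spherical harmonics of degree $\ell$. Counting monomials shows that $d_\ell=\dim H_\ell$ satisfies
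$$\sum_\ell d_\ell e^{-\beta\ell}\le(1-e^{-\beta})^{-m}\le(2/\beta)^m,\qquad 0<\beta\le1. \tag{1}$$
Let $(h_a)$ be an orthonormal basis of $H_\ell$, and $\mathcal C_\ell$ the corresponding Gegenbauer polynomial, normalized by $\mathcal C_\ell(1)=1$. The components of Giné's Sobolev statistics [16] are
$$T_\ell=\frac1p\sum_a\Big(\sum_ih_a(U_i)\Big)^2=\frac{d_\ell}{p}\sum_{i,j}\mathcal C_\ell(r_{ij}).$$
In particular, $T_1$ is a multiple of $\sum r_{ij}$, and $T_2$ is an affine function of $\sum r_{ij}^2$.

### B. Statistical properties

The following fact is standard.

**Proposition 1.** *For $h\in H_\ell$ and $h'\in H$, $\mathbb E[h(U_i)h'(U_j)]=q_\ell(\rho_{ij})\langle h,h'\rangle$, where*
$$q_\ell(\rho)=\sum_{k\ge1}w_{\ell k}\rho^k,\qquad w_{\ell k}\ge0,\qquad\sum_kw_{\ell k}=1,\qquad w_{11},w_{22}>0 .$$

*Proof:* Rotation invariance and Schur's lemma give the form of the covariance. By Mehler's formula, $w_{\ell k}$ is the squared norm of the $k$-th Hermite component of $h(x/|x|)$, for $\|h\|=1$. This function is positively correlated with the Hermite polynomial $|x|^\ell h(x/|x|)$, so $w_{\ell\ell}>0$. ■

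Define
$$\theta_\ell(R)=\frac1p\sum_{i\ne j}q_\ell(\rho_{ij})=\sum_kw_{\ell k}s_k .$$
These numbers depend on $R$ only through the histogram of its entries, and $\mathbb E[T_\ell]=d_\ell(1+\theta_\ell)$.

Suppose that $R\succeq\delta I$, with $0<\delta\le1/2$. Then
$$X_i=\sqrt{1-\delta}\,Y_i+\sqrt\delta\,Z_i ,$$
where the $Y_i$ are standard Gaussian vectors with correlation matrix $R^*=(R-\delta I)/(1-\delta)$, and the $Z_i$ are independent standard noise. Given $Y_i=y$, the point $U_i$ has a density $\kappa_y=1+f_y$ with respect to $\sigma$. Set
$$S(Y)=p^{-1/2}\sum_if_{Y_i},\qquad b_\ell=q_\ell(1-\delta).$$
Let $B$ and $\Theta$ be the operators that multiply $H_\ell$ by $b_\ell$ and by $\theta_\ell$.

**Proposition 2.** *For every square integrable $g$ with values in a Hilbert space,*
$$\mathbb E\Big\|\sum_i\big(g(Y_i)-\mathbb Eg(Y_i)\big)\Big\|^2\le4p\,s(R)\,\mathbb E\|g(Y_1)\|^2. \tag{2}$$
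*The vectors $f_{Y_1}$ and $S(Y)$ are centered, with covariances $B$ and $B+\Theta$. Moreover,*
$$b_\ell\le\min\big(1-\delta,\ 2^{m/2}e^{-\ell\sqrt\delta}\big),\qquad|\theta_\ell|\le4s(R)b_\ell,\qquad1+\theta_\ell\ge\delta. \tag{3}$$

*Proof:* For all $k\ge1$ we have $0\le\sum_{i,j}(R^*_{ij})^k\le4p\,s(R)$. Mehler's formula then yields (2) and the two covariances. Hence $0\le b_\ell+\theta_\ell\le4s(R)b_\ell$. Since clearly $b_\ell\le1-\delta$, only the exponential bound remains.

Let $x_t$ be the stationary Ornstein–Uhlenbeck process on $\mathbb R^m$. Its generator has angular part $|x|^{-2}\Delta$, where $\Delta$ is the Laplacian of the sphere. Conditioning on the radial path gives
$$q_\ell(e^{-t})=\mathbb E\exp\Big(-\ell(\ell+m-2)\int_0^t|x_\tau|^{-2}d\tau\Big).$$
Put $A=\delta^{-1}\int_0^\delta|x_\tau|^2d\tau$. Jensen's inequality gives $b_\ell\le\mathbb Ee^{-\ell^2\delta/A}$ and $\mathbb Ee^{A/4}\le2^{m/2}$. Finally, $\ell^2\delta/A\ge\ell\sqrt\delta-A/4$. ■

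## III. The limit experiment

Let $Q_R$ be the law of a sequence of independent variables
$$W_\ell\sim\big(1+\theta_\ell(R)\big)\,\chi^2_{d_\ell},\qquad\ell=1,2,\dots$$
For $0<\delta\le1/2$ and $K,s\ge1$, let $\mathcal R$ be the class of correlation matrices with $\delta I\preceq R\preceq KI$ and $s(R)\le s$. The last constraint is void when $s=2K$.

**Theorem 3.** *There exist an absolute constant $C_0$ and, for each $\varepsilon\in(0,1)$, a constant $C_\varepsilon$, with the following property. Let $p\to\infty$ with $n\ge3$, and assume either*

*(A) $n,\delta,s$ are fixed and $K=o(\sqrt p)$; or*

*(B) $n,\delta,K$ may depend on $p$, $s=2K$, and $K^{C_0}(C_\varepsilon/\delta)^{n+C_0}\le p^{1-\varepsilon}$ for a fixed $\varepsilon$.*

*Then there are Markov kernels $\mathsf A,\mathsf B$, not depending on $R$, such that*
$$\sup_{R\in\mathcal R}\Big\{\mathrm{TV}(\mathsf AP_R,Q_R)+\mathrm{TV}(P_R,\mathsf BQ_R)\Big\}\longrightarrow0 .$$
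*The kernel $\mathsf A$ uses the data only through the statistics $T_\ell$.*

*Proof:* The proof rests on Lemmas 7, 12 and 13 in the Appendix. Let $\ell_0=\lfloor20\delta^{-1/2}\log p\rfloor$ and $\mathcal E=\bigoplus_{\ell\le\ell_0}H_\ell$. Denote by $D$ the dimension of $\mathcal E$, and by $\Pi$ the projection onto it. Define $\Phi(u)\in\mathcal E$ by $\langle\Phi(u),h\rangle=h(u)$ for $h\in\mathcal E$, so that $\|\Phi(u)\|^2=D$. With $\xi$ an independent standard Gaussian vector in $\mathcal E$, set
$$G=p^{-1/2}\sum_i\Phi(U_i),\qquad\widetilde G=G+\xi/p .$$
Let $M_R$ be the mixture over $Y$ of the Gaussian laws $\mathcal N(\Pi S(Y),I-B)$ on $\mathcal E$. Lemmas 7 and 12 give a kernel $\mathsf K$ such that, uniformly on $\mathcal R$,
$$\mathrm{TV}\big(\mathrm{Law}(\widetilde G),M_R\big)+\mathrm{TV}(P_R,\mathsf KM_R)\longrightarrow0. \tag{4}$$
By Lemma 13, $M_R$ can be replaced in (4) by $\mathcal N(0,I+\Theta)$.

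For $\ell\le\ell_0$, let $\mathsf A$ output the squared norm of the $H_\ell$ component of $\widetilde G$. Its conditional law depends only on $T_\ell$. For $\ell>\ell_0$, let $\mathsf A$ output independent $\chi^2_{d_\ell}$ variables. By (3) and (6), the relative entropy of the tail of $Q_R$ with respect to these variables is at most $\sum_{\ell>\ell_0}d_\ell\theta_\ell^2/\delta\le16s^2/(\delta p^4)\to0$.

Conversely, let $\mathsf B$ multiply each $\sqrt{W_\ell}$, $\ell\le\ell_0$, by an independent uniform direction in $H_\ell$. The resulting vector has law $\mathcal N(0,I+\Theta)$, and $\mathsf B$ applies $\mathsf K$ to it. ■

The histogram of the sample correlations is therefore asymptotically sufficient, and it is informative only about the histogram of the true correlations.

For example, take $R=I+\rho A$, where $A$ is the adjacency matrix of a graph of maximum degree at most $1/(2|\rho|)$. For $n\le c\log p$, any two such graphs with the same number of edges are indistinguishable. One may be a union of small cliques and the other an expander.

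### A. The optimal test

**Corollary 4.** *(i) Under (A) or (B), let $R,R'\in\mathcal R$, and set*
$$\Psi=\sum_\ell d_\ell\log\cosh\Big(\frac12\log\frac{1+\theta_\ell(R)}{1+\theta_\ell(R')}\Big).$$
*Then $\mathrm{TV}(P_R,P_{R'})\to0$ if and only if $\Psi\to0$, and $\mathrm{TV}(P_R,P_{R'})\to1$ if and only if $\Psi\to\infty$.*

*(ii) Under (A), let $R_p\in\mathcal R$ satisfy $\theta_\ell(R_p)\to\theta_\ell$ for all $\ell$, with the limits not all zero. The optimal ROC curve for testing $P_I$ against $P_{R_p}$ converges to*
$$\mathbb P_{\rm I}=\mathbb P\Big(\sum_\ell\frac{\theta_\ell}{1+\theta_\ell}\chi^2_{d_\ell}>\tau\Big),\qquad\mathbb P_{\rm II}=\mathbb P\Big(\sum_\ell\theta_\ell\chi^2_{d_\ell}\le\tau\Big),\qquad\tau\in\mathbb R, \tag{5}$$
*with independent chi-square variables. It is attained by rejecting when $\sum_\ell\theta_\ell T_\ell/(1+\theta_\ell)>\tau$.*

*Proof:* The Hellinger affinity of $Q_R$ and $Q_{R'}$ equals $e^{-\Psi/2}$, which gives (i).

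In (ii), the terms $d_\ell|\theta_\ell(R_p)|$ have a summable bound by (1) and (3). Hence $Q_{R_p}$ converges in total variation, and the Neyman–Pearson lemma gives (5). Since $\widetilde G-G=\xi/p$, any finite set of the $T_\ell$ converges jointly in law to the corresponding scaled chi-square variables. The identity $\mathbb E[T_\ell]=d_\ell(1+\theta_\ell(R))$ controls the rest of the series under both hypotheses. ■

The squared distance statistic of [1] is $T=2-2(T_1/m-1)/(p-1)$. Under (A) its limiting power therefore equals its level when $\theta_1\to0$. At the threshold $x/(p-1)$, its Type I error tends to $\mathbb P(|\chi^2_m/m-1|>x/2)$. For large $x$ this exceeds the limit $2e^{-x^2/4}$ of the bound in [1, Prop. 5], so that bound cannot hold as stated. It is not used here.

### B. The detection criterion

The next result needs no upper bound on the spectrum.

**Theorem 5.** *Fix $n\ge3$ and $\delta\in(0,1/2]$, and let $R_p\succeq\delta I$. If $s(R_p)$ is bounded, then $P_{R_p}$ and $P_I$ are mutually contiguous. If $s(R_p)\to\infty$, then $T_1+T_2\to\infty$ in probability under $P_{R_p}$. Consequently, a test based on $\mathbb V$ with both errors tending to zero exists if and only if $s_1+s_2\to\infty$.*

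*Proof:* Suppose that $s(R_p)$ is bounded. In case (A), the proof of (4) does not use the condition on $K$, so (4) applies. By (1)–(3), $\mathbb E\|S(Y)\|^2$ is bounded. The likelihood ratio between $\mathcal N(\mu,I-B)$ and $\mathcal N(0,I-B)$, in either direction, has second moment at most $e^{\|\mu\|^2/\delta}$. Thus $M_{R_p}$ and $M_I$ are each mutually contiguous with $\mathcal N(0,I-B)$. The first claim follows from (4).

Suppose now that $s(R_p)\to\infty$. We have $1+\theta_\ell\ge w_{\ell\ell}(1+s_\ell)$. Passing to a subsequence, we may assume that $\theta_\ell/s(R_p)$ is bounded below by a positive constant, for one $\ell\in\{1,2\}$. Take a unit vector $h\in H_\ell$ and set
$$F(Y)=\langle S(Y),h\rangle/\sqrt{s(R_p)} .$$
Now $T_\ell\ge\langle G,h\rangle^2$ and $\mathbb E\langle G-S(Y),h\rangle^2\le1$. It therefore suffices to show that no weak limit of $F$ has an atom at zero.

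The $k$-th Hermite component of $F$ has variance at most $4(1-\delta)^k$. Hypercontractivity, applied to finitely many components, shows that $F^2$ is uniformly integrable. As $\mathbb EF^2$ is bounded below, no limit is identically zero.

Following the rotation device of [17], let $\zeta(t)=F(Y\cos t+Y'\sin t)$, where $Y'$ is an independent copy of $Y$. The $k$-th component of $F$ contributes a trigonometric polynomial of degree at most $k$. The $j$-th Fourier coefficient of $\zeta$ thus has second moment at most $4\delta^{-1}(1-\delta)^{|j|}$.

Along a subsequence, $\zeta$ consequently converges to a stationary real analytic process $\zeta_\infty$, whose values at $0$ and $\pi/2$ are independent. By Fubini's theorem and analyticity, $q=\mathbb P(\zeta_\infty(0)=0)$ satisfies $q=\mathbb P(\zeta_\infty\equiv0)\le q^2$. Since $q\ne1$, we get $q=0$.

The last claim follows because $T_1+T_2$ is tight under $P_I$. ■

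## IV. Range of validity

Two matrices with the same histogram have the same $Q_R$. Exhibiting such a pair with distinguishable clouds therefore disproves the equivalence.

**Proposition 6.** *(i) For fixed $n\ge3$, $\delta=1/2$, $s=2$ and $K=\sqrt p$, the conclusion of Theorem 3 fails.*

*(ii) There is an absolute $c>0$ with the following property. If $3\le n\le c\log p$ and $p(\delta/c)^{n-2}\to0$, then there are $R,R'$ with the same histogram and spectra in $[\delta,3]$ such that $\mathrm{TV}(P_R,P_{R'})\to1$.*

*Proof:* In each construction the unmentioned variates are independent of all others.

(i) Compare one block of $b=\lfloor\sqrt p\rfloor$ variates with $\binom b2$ disjoint pairs, all nonzero correlations being $1/2$. Let $h\in H_1$ be a unit vector. For the pairs, $\langle G,h\rangle$ has a Gaussian limit. For the block, its limit is the independent sum of a standard Gaussian and $\langle f_{Y_1},h\rangle$. The latter is bounded and nonconstant, so the sum is not Gaussian, by Cramér's theorem.

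(ii) Let $R$ have $\lfloor p/6\rfloor$ disjoint triples and $R'$ have $3\lfloor p/6\rfloor$ disjoint pairs, with correlation $1-\delta$ inside each block. Choose $\vartheta=C\sqrt\delta$ so that a triple has angular diameter at most $\vartheta/2$ with probability at least $1/2$.

A cap of radius $\vartheta$ has measure $a\le(C\delta)^{(m-1)/2}$, and a cap of radius $\vartheta/2$ has measure at least $2^{1-m}a$. Let $\chi_z$ be the indicator of the cap of radius $\vartheta$ about $z$, minus $a$. Consider
$$\Xi=\sum_{i,j,k\ \rm distinct}\int\chi_z(U_i)\chi_z(U_j)\chi_z(U_k)\,d\sigma(z).$$
A term has mean zero unless its indices form a block. In that case its mean is at least $2^{-m}a-3a^2\ge2^{-m-1}a$. So $\mathbb E\Xi=0$ under $R'$, and $\mathbb E\Xi\ge2^{-m-2}pa$ under $R$.

To bound the variance under either law, it suffices to sum the expected products of two terms that meet a common block. Such an expectation vanishes unless each block involved is met at least twice. Hence $j\le3$ blocks are involved, and there are at most $Cp^j$ such products.

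The common block contributes at most $4a^2$ after integration over both centers, and each other block at most $2a$. Thus $\mathrm{var}\,\Xi\le C(pa^2+p^3a^4)$. The ratio of the variance to the squared difference of the means is at most $C4^m(p^{-1}+pa^2)\to0$. ■

Suppose that $n\to\infty$, $\delta\to0$, $3\le K=p^{o(1)}$, $s=2K$, and
$$\frac{n\log(1/\delta)}{\log p}\longrightarrow\gamma<\infty .$$
By Theorem 3 and Proposition 6, **the equivalence holds for $\gamma<1$ and fails for $\gamma>1$.**

## V. Conclusion

Under the conditions of Theorem 3, unlabeled Gaussian U-scores carry the same information as one chi-square variable per spherical frequency. This gives the optimal test and shows that only the histogram of the correlations can be learned. The threshold is sharp when $n\to\infty$ and $\delta\to0$. For fixed $n$, fixed $K\ge3$ and $\delta=p^{-a}$, the results place the critical exponent between $1/(n+C_0)$ and $1/(n-2)$. Its exact value remains open.

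## Appendix

Throughout, $p$ is large and (A) or (B) holds. In case (A) we take $\varepsilon=1/2$, and the condition on $K$ is used only in Lemma 13. For $\alpha\in(0,1)$, set
$$N=\delta^{-m/2},\qquad\omega=N/\sqrt p,\qquad\Lambda=(40/\alpha)^m\,s\,\delta^{-1}p^\alpha,\qquad L=\lceil2\log_2p\rceil .$$
Write $x\lesssim y$ for $x\le\Lambda^Cy$, with an absolute exponent $C$. Thus $m,s,\delta^{-1},\ell_0,L\lesssim1$.

Finitely many exponents occur, and none depends on $\alpha$. Let $C_1\ge1$ exceed all of them, and choose
$$\alpha=\varepsilon/(4C_1),\qquad C_0=2C_1,\qquad C_\varepsilon=(80/\alpha)^{2C_1}.$$
Then $\Lambda^{C_1}\omega\to0$ in both cases. Every quantity shown below to be $\lesssim\omega$ therefore tends to zero.

Apply (1) with $\beta=\alpha\sqrt\delta/20$, and then with $\beta=\sqrt\delta/4$ together with (3). This gives
$$D\le\Lambda N,\qquad\sum_{\ell>\ell_0}d_\ell\sqrt{b_\ell}\le10^mNp^{-5}\le p^{-4}. \tag{6}$$

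An array of smooth positive densities $\kappa_i=1+f_i$, $i\le p$, is called *regular* if:

- (R1) $\kappa_i\lesssim N$ and $|\nabla\kappa_i|+|\Delta\kappa_i|\lesssim\kappa_i$ pointwise;
- (R2) $p/4\le\sum_i\kappa_i\le4p$ pointwise, and $\sum_i\min\kappa_i\gtrsim p/N$;
- (R3) all the $\kappa_i$ lie within uniform distance $2/p$ of one linear space of dimension $\lesssim N$, on which $\|g\|_\infty\lesssim\sqrt N\|g\|$.

For $y=(y_1,\dots,y_p)$, put $\widehat B_y=p^{-1}\sum_i(\Pi f_{y_i})^{\otimes2}$. Operators are henceforth restricted to $\mathcal E$. Call $y$ *typical* if $(\kappa_{y_i})$ is regular and
$$\max_i\|f_{y_i}-\Pi f_{y_i}\|_\infty\le\frac1p,\qquad\|\widehat B_y-B\|_{\rm HS}\lesssim\omega,\qquad\|(I-B)^{-1}\Pi S(y)\|_\infty\lesssim\sqrt N. \tag{7}$$
Conditions (7) imply $\|S(y)\|\lesssim\sqrt N$ and $\|p^{-1}\sum_if_{y_i}\|_\infty\lesssim\omega$.

**Lemma 7.** *Uniformly on $\mathcal R$, $Y$ is typical with probability tending to one. There is also a typical $y^0$ with $\|\widehat B_{y^0}-B\|_{\rm op}\lesssim\sqrt{N/p}$.*

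*Proof:* We begin with (7). By (6), $\mathbb E\|f_{Y_1}-\Pi f_{Y_1}\|_\infty\le p^{-4}$, which gives the first condition. The second follows from (2) and $\|\Pi f_y\|^2\le D$. In case (A) the third follows from (2) as well, because $D\lesssim1$.

In case (B), $K\lesssim1$ and $R^*\preceq2KI$. By [18, Thm. 1], the latter implies
$$\mathbb E\prod_iF(Y_i)\le\big(\mathbb EF(Y_1)^{2K}\big)^{p/(2K)}\qquad\text{for all }F\ge0 .$$
Fix $u$, and let $g(y)=((I-B)^{-1}\Pi f_y)(u)$. Then $\mathbb Eg=0$, $|g|\le D/\delta$ and $\mathbb Eg^2\le D/\delta^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E\exp\Big(\pm(pD)^{-1/2}\sum_ig(Y_i)\Big)\le e^{2K/\delta^2}.$$
By Bernstein's inequality for polynomials, the supremum norm on $\mathcal E$ is at most twice the maximum over a net of $(C\ell_0)^m$ points. A union bound gives the third condition.

Condition (R3) and the first part of (R2) follow from (7). For the rest, note that $\kappa_y$ is the density of the direction of $\mathcal N(a,I)$, where $a=y\sqrt{(1-\delta)/\delta}$. Hence
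$$\kappa_y(u)=\mathbb E\exp\big(\varrho\langle a,u\rangle-|a|^2/2\big),\qquad\varrho\sim\chi_m. \tag{8}$$
With probability at least $1-1/p$, all $|Y_i|^2$ are at most $2m+8\log p$. Consider such a $y$, for which $|a|\lesssim1$.

The density of $\mathcal N(a,I)$ is at most $\lambda^me^{|a|^2/(2\lambda^2-2)}$ times that of $\mathcal N(0,\lambda^2I)$. Taking $\lambda^2=1+4/(\alpha\delta)$ gives $\kappa_y\le\Lambda N$. Under the law of $\varrho$ tilted as in (8), integration by parts gives $\mathbb E\varrho^2=m+\langle a,u\rangle\mathbb E\varrho$, so $\mathbb E\varrho^2\lesssim1$. Differentiating (8) now gives (R1).

If $|y|^2\le\delta m$, Jensen's inequality in (8) gives $\kappa_y\ge e^{-3m/2}$. By scaling, $\mathbb P(|Y_1|^2\le\delta m)\ge\delta^{m/2}\,\mathbb P(\chi^2_m\le m)\ge1/(2N)$. By (2), at least $p/(4N)$ indices have this property, except with probability at most $32sN/p$. This completes (R2).

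Finally, for $R=I$ the matrices $(\Pi f_{Y_i})^{\otimes2}-B$ are independent and centered. They have norm at most $D$ and second moment $\preceq DI$. The matrix Bernstein inequality [19] gives $\|\widehat B_Y-B\|_{\rm op}\le C\sqrt{D\log p/p}$ with probability at least $1/2$. So $y^0$ exists. ■

**Lemma 8.** *A regular array can be ordered as follows. For every interval $I$ of indices, the sum over $I$ differs from $|I|/p$ times the full sum by $\lesssim N$ for $f_i$, and by $\lesssim N\sqrt p$ for $f_i^{\otimes2}$, in $L^2$ norm. Moreover, if $|I|\ge p/L^3$, then*
$$\sum_{i\in I}\kappa_i\gtrsim p\quad\text{pointwise},\qquad\sum_{i\in I}\min\kappa_i\gtrsim p/N. \tag{9}$$

*Proof:* By [20], for any Euclidean vectors $v_j$ of norm at most one there are random signs $\epsilon_j$ with $\mathbb E\langle u,\sum\epsilon_jv_j\rangle^2\le C|u|^2$ for all $u$.

Consider vectors $x_i'\in\mathbb R^d$ and $x_i''$ in a Hilbert space, all of norm at most one. Pair the elements of a given index set, leaving out at most one. Let $z_j',z_j''$ be the differences within the pairs. Apply the cited result to $v_j=(z_j',e_j)/\sqrt5$, with $e_j$ orthonormal. It gives
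$$\mathbb E\Big|\sum\epsilon_jz_j'\Big|^2\le Cd,\qquad\mathbb E[\epsilon\epsilon^T]\preceq CI,\qquad\text{hence}\quad\mathbb E\Big|\sum\epsilon_jz_j''\Big|^2\le Cp .$$
The set can therefore be halved so that each half receives its proportional share of the two sums, up to $C\sqrt d$ and $C\sqrt p$. Halving recursively orders the indices with errors $CL\sqrt d$ and $CL\sqrt p$ on every interval.

Let $x_i'$ consist of $\min\kappa_i$ and of $N^{-1/2}$ times the approximant of $\kappa_i$ in (R3). Let $x_i''=f_i^{\otimes2}/N$. These vectors have norm $\lesssim1$, and $d\lesssim N$, which proves the first claim.

The error for $\kappa_i$ in supremum norm is then $\lesssim N^{3/2}$, and the error for $\min\kappa_i$ is $\lesssim\sqrt N$. Since $N^{3/2}/p\le\omega$, (9) follows from (R2). ■

A point with density $\kappa$ can be generated by tossing a coin with head probability $\min\kappa$. On heads the point is uniform, and on tails it follows the residual density. Under (9), Chebyshev's inequality shows that $I$ contains a *blanket* of $\gtrsim p/N$ uniform points, except with probability $\lesssim N/p$. The next lemma shows that the cloud hides an extra point as well as $\gtrsim p$ uniform points would.

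**Lemma 9.** *Let $I_1,\dots,I_L$ be disjoint sets satisfying (9) in a regular array. Draw independently $U_i\sim\kappa_i$ for $i\in\bigcup I_j$, and $U_0\sim\sigma$. Let $\mathcal V$ be the cloud of all these points. Then, for every $g\in H$,*
$$\mathbb E\big(\mathbb E[g(U_0)\mid\mathcal V]\big)^2\lesssim\|g\|^2/p .$$

*Proof:* By (R1), there is $\tau\gtrsim1$ such that each density $\tilde\kappa_i=\kappa_i-\tau\Delta\kappa_i$ lies between $\kappa_i/2$ and $3\kappa_i/2$. The resolvent $J=(I-\tau\Delta)^{-1}$ is a symmetric Markov kernel, with norm at most $1/(1+\tau)$ on $H$. We may generate $U_i$ by drawing $\zeta_i\sim\tilde\kappa_i$ and then $U_i\sim J(\zeta_i,\cdot)$, with $\tilde\kappa_0=1$.

Put $v=(I-J^2)^{-1}g$ and $w_i=v(U_i)-Jv(\zeta_i)$. Then
$$\|v\|\lesssim\|g\|,\qquad\mathbb E[w_0\mid U_0]=g(U_0),\qquad\mathbb E[w_i\mid\zeta_i]=0 .$$
In particular, $\mathbb E[g(U_0)\mid\mathcal V]=\mathbb E[w_0\mid\mathcal V]$.

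Let $\pi_i$ be the posterior probability, given the cloud of the $\zeta$'s, that the point located at $\zeta_i$ has label $0$. The conditional mean of $w_0$ given the cloud of pairs $(\zeta_i,U_i)$ is $\sum_i\pi_iw_i$. By Jensen's inequality and conditional independence, the quantity to be bounded is at most
$$\mathbb E\sum_i\pi_i^2\,(Jv^2)(\zeta_i)=\mathbb E\big[\pi_0\,(Jv^2)(\zeta_0)\big].$$
It remains to show that $\mathbb E[\pi_0\mid\zeta_0=z]\lesssim1/p$ for every $z$.

Let $\mathcal Z_j$ be the cloud $\{\zeta_i:i\in I_j\}$, and let $\mathcal Z$ be the union of these clouds. Bayes' formula gives
$$\frac1{\pi_0}=1+\mathbb E\Big[\sum_jA_j\,\Big|\,\mathcal Z\Big],\qquad A_j=\mathbb E\Big[\sum_{i\in I_j}\frac{\tilde\kappa_i(z)}{\tilde\kappa_i(\zeta_i)}\,\Big|\,\mathcal Z_j\Big].$$
Hence $\mathbb E[\pi_0\mid\zeta_0=z]\le\mathbb E(1+\sum_jA_j)^{-1}$, and the $A_j$ are independent.

Let $\nu$ be the law of $\mathcal Z_j$, and $\nu_i$ its law when $\zeta_i$ is made uniform. A cloud of $b-1$ uniform points and one point of density $\tilde\kappa_i$ has density $b^{-1}\sum_a\tilde\kappa_i(u_a)$. This is at $L^2$ distance $\|\tilde\kappa_i-1\|/\sqrt b$ from $1$. Conditioning on the blanket in $I_j\setminus\{i\}$ thus gives $\mathrm{TV}(\nu_i,\nu)\lesssim\omega$, which is eventually below $1/4$.

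Set $a_j=\sum_{i\in I_j}\tilde\kappa_i(z)\gtrsim p$ and $\mathcal A=\{A_j\le a_j/2\}$. Then
$$\tfrac12a_j\nu(\mathcal A)\ge\mathbb E[A_j1_{\mathcal A}]=\sum_{i\in I_j}\tilde\kappa_i(z)\nu_i(\mathcal A)\ge a_j\big(\nu(\mathcal A)-\tfrac14\big),$$
so $\nu(\mathcal A)\le1/2$. By independence, $\mathbb E[\pi_0\mid\zeta_0=z]\le2^{-L}+2/\min_ja_j\lesssim1/p$. ■

**Lemma 10.** *Suppose that two regular arrays satisfy*
$$\Big\|\sum_i(f_i-f_i')\Big\|\lesssim N,\qquad\Big\|\sum_i\big(f_i^{\otimes2}-f_i'^{\otimes2}\big)\Big\|\lesssim N\sqrt p .$$
*Then the clouds of independent points drawn from them are at total variation distance $\lesssim\omega$.*

*Proof:* Consider formal series $F=\sum_{k\ge0}F_k$, with $F_k\in H^{\otimes k}$ symmetric, multiplied by the symmetrized tensor product. The norm $\|F\|_t=\sum_kt^k\|F_k\|$ is submultiplicative.

If $\deg F\le j$, let $[F]_j$ be the signed measure on $j$-point clouds induced by $\sum_kF_k(u_1,\dots,u_k)\,d\sigma^{\otimes j}$. Let $*$ be the convolution associated with the union of clouds. Then $[F]_j*[F']_{j'}=[FF']_{j+j'}$.

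Order both arrays as in Lemma 8. We first replace $\kappa_i$ by $\kappa_i'$ for $i\le b=\lfloor p/2\rfloor$, keeping the second half fixed. Split that half into $L+2$ groups, each made of $L$ intervals satisfying (9). The blanket of one group supplies $L$ independent uniform points, except with probability $\lesssim\omega$. Its remaining points can be ignored, since convolution with a probability law does not increase total variation.

Let $\nu$ be the law of the cloud of the other $L+1$ groups. There is $t\lesssim p^{-1/2}$ such that
$$\|\nu*[F]_j\|_{\rm TV}\le\|F\|_t\qquad\text{whenever }\deg F\le j\le L+1. \tag{10}$$
To see this, insert the $k$ arguments of $F_k$ into $k$ different groups. The resulting signed measure on $k$-tuples of clouds has as its density the conditional mean of $F_k$. This is the image of $F_k$ under a tensor product of $k$ operators, each of norm at most $t$ by Lemma 9. Merging the clouds and summing over $k$ gives (10).

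For $j\le b$, define
$$F^{(j)}=\prod_{i\le j}\frac{1+f_i}{1+f_i'}=\exp\Big(\sum_{k\ge1}\frac{(-1)^{k-1}}k\sum_{i\le j}\big(f_i^{\otimes k}-f_i'^{\otimes k}\big)\Big).$$
By Lemma 8 and the hypotheses, the terms $k=1,2$ of the exponent have $\|\cdot\|_{2t}$ norm $\lesssim\omega$.

For $k\ge3$, let $M\lesssim N$ bound all $\|f_i\|^2$ and $\|f_i'\|^2$. By (R2), $\sum_i\langle g,f_i\rangle^2\le\sum_i\int g^2\kappa_i\,d\sigma\le4p\|g\|^2$ for $g\in H$. Therefore
$$\Big\|\sum_{i\le j}f_i^{\otimes k}\Big\|^2\le M^{k-2}\sum_{i,i'}\langle f_i,f_{i'}\rangle^2\le4p^2M^{k-1},$$
and likewise for $f'$. Since $2t\sqrt M\le1/2$, these terms contribute at most $Ct^3pM\lesssim\omega$ in total. Hence $\|F^{(j)}-1\|_{2t}\lesssim\omega$ for every $j$.

Let $\bar F^{(j)}$ be the truncation of $F^{(j)}$ at degree $L$, and put
$$\mu_j=\nu*\Big[\bar F^{(j)}\prod_{i\le j}(1+f_i')\prod_{j<i\le b}(1+f_i)\Big]_{L+b}.$$
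The identity $F^{(j)}(1+f_j')=F^{(j-1)}(1+f_j)$ gives
$$\bar F^{(j)}(1+f_j')-\bar F^{(j-1)}(1+f_j)=F^{(j)}_Lf_j'-F^{(j-1)}_Lf_j .$$
The right side has $\|\cdot\|_t$ norm at most $2^{1-L}$. By (10), $\|\mu_b-\mu_0\|_{\rm TV}\le2^{1-L}b\le1/p$.

The measure $\mu_0$ is the law before replacement. By (10), $\mu_b$ is within $\|\bar F^{(b)}-1\|_t\lesssim\omega$ of the law after replacement. Repeating the argument for the second half, with the new first half held fixed, completes the proof. ■

The next lemma is a form of Stein's method [21], [22]. A random matrix $\Gamma$ is a *Stein matrix* for a centered vector $F$ if $\mathbb E[F_b\,\varphi(F)]=\sum_a\mathbb E[\Gamma_{ab}\,\partial_a\varphi(F)]$ for smooth $\varphi$ with bounded gradient. In that case $\mathbb E\Gamma=\mathrm{cov}(F)$.

**Lemma 11.** *Let $\Sigma\succeq0$, $\Sigma_0\succeq\eta I$ with $\eta>0$, and $\Sigma+\Sigma_0\succeq\delta I$. If $\xi_0\sim\mathcal N(0,\Sigma_0)$ is independent of $(F,\Gamma)$, then*
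$$\mathrm{TV}\big(\mathrm{Law}(F+\xi_0),\mathcal N(0,\Sigma+\Sigma_0)\big)\le\mathbb E\|\Gamma-\Sigma\|_{\rm HS}\int_0^1\frac{dt}{t\eta+(1-t)\delta}.$$

*Proof:* Let $\varphi_t$ be an indicator function convolved with $\mathcal N(0,\Sigma_0+(1-t)\Sigma)$. Then
$$\frac d{dt}\mathbb E\varphi_t(\sqrt tF)=\tfrac12\mathbb E\big\langle\Gamma-\Sigma,\nabla^2\varphi_t(\sqrt tF)\big\rangle .$$
The smoothing covariance is at least $(t\eta+(1-t)\delta)I$. Bessel's inequality for the Hermite polynomials of degree two gives $\|\nabla^2\varphi_t\|_{\rm HS}\le\sqrt2/(t\eta+(1-t)\delta)$. ■

Below, $O_t$ is the Ornstein–Uhlenbeck semigroup on $\mathbb R^m$, and $g^\sharp=\int_0^\infty(O_tg-\mathbb Eg)\,dt$. Let $P_y$ be the law of $\mathbb V$ given $Y=y$, and let $\mathcal N_y=\mathcal N(\Pi S(y),I-B)$.

**Lemma 12.** *There is a Markov kernel $\mathsf K$ such that, for every typical $y$,*
$$\mathrm{TV}\big(\mathrm{Law}(\widetilde G\mid Y=y),\mathcal N_y\big)\lesssim\omega,\qquad\mathrm{TV}(P_y,\mathsf K\mathcal N_y)\lesssim\omega .$$

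*Proof:* Given $y$, the vector $G$ has mean $\Pi S(y)$ and covariance $I-\widehat B_y+\Pi\bar f\,\Pi$, where $\bar f=p^{-1}\sum_if_{y_i}$ acts by multiplication. Since $\|\Pi\bar f\,\Pi\|_{\rm HS}\le\sqrt D\|\bar f\|\lesssim\omega$, this covariance is within $\lesssim\omega$ of $I-B$ in Hilbert–Schmidt norm.

Write $U_i$ as the direction of $x_i=a_i+Z_i$, and replace $\Phi(U_i)$ by the Lipschitz function
$$g_i(Z_i)=\Phi(U_i)\min(1,p^2|x_i|).$$
Since $\mathbb P(|x_i|\le r)\le r^2$, this changes $G$ with probability at most $p^{-3}$. It changes the mean and covariance by $\lesssim1/p$. We also have
$$\mathbb E\|\nabla g_i\|_{\rm HS}^2\lesssim D\,\mathbb E\min(|x_i|^{-2},p^4)\lesssim N .$$
Bessel's inequality gives $\|\nabla O_tg_i\|_{\rm HS}\le\sqrt{D/(e^{2t}-1)}$, so $\|\nabla g_i^\sharp\|_{\rm HS}\le2\sqrt D$.

By Gaussian integration by parts, $\Gamma=p^{-1}\sum_i\nabla g_i(\nabla g_i^\sharp)^T$ is a Stein matrix for the centered modified sum. Its terms are independent, so $\mathbb E\|\Gamma-\mathbb E\Gamma\|_{\rm HS}^2\lesssim N^2/p$. Apply Lemma 11 with $\Sigma=I-B$ and $\Sigma_0=p^{-2}I$, for which the integral is $\lesssim1$. Removing $p^{-2}I$ from the limiting covariance costs $\lesssim\sqrt D/p^2$. This proves the first bound.

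For the second, take $y^0$ from Lemma 7. Put $\kappa_i=1+f_i=\kappa_{y^0_i}$, and now let $\bar f=p^{-1}\sum_if_i$. Define
$$h=(I-B)^{-1}\Pi\big(S(y)-S(y^0)\big),\qquad x=h/\sqrt p,\qquad\kappa_i^h=\frac{\kappa_ie^x}{\langle\kappa_i,e^x\rangle}.$$
By (7), $\|x\|_\infty\lesssim\sqrt{N/p}$. Bernstein's inequality gives the same bound for $\nabla x$ and $\Delta x$. The array $(\kappa^h_i)$ is therefore regular, with the space $e^x(\mathbb R\oplus\mathcal E)$ in (R3).

Taylor expansion gives, pointwise,
$$\sum_i(\kappa_i^h-\kappa_i)=px+p\bar fx-p\langle\bar f,x\rangle-\sum_i\langle f_i,x\rangle f_i+O\big(p\|x\|_\infty^2\big).$$
Both $\|\bar f\|$ and $\|\widehat B_{y^0}-B\|_{\rm op}$ are $\lesssim\sqrt{N/p}$. So the right side equals $\sqrt p\,(I-B)h$, up to an error of norm $\lesssim N$. By the choice of $h$, it follows that $\|\sum_i(\kappa^h_i-\kappa_{y_i})\|\lesssim N$.

Next, $|\sum_i((\kappa_i^h)^{\otimes2}-\kappa_i^{\otimes2})|\le C\|x\|_\infty\sum_i\kappa_i^{\otimes2}$ pointwise, and
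$$\Big\|\sum_i\kappa_i^{\otimes2}\Big\|^2=\sum_{i,j}\langle\kappa_i,\kappa_j\rangle^2\lesssim N\sum_{i,j}\langle\kappa_i,\kappa_j\rangle\lesssim Np^2 .$$
Tilting thus changes $\sum_if_i^{\otimes2}$ by $\lesssim N\sqrt p$. By (7), so does passing from $y^0$ to $y$. Lemma 10 now gives $\mathrm{TV}(P_y,P^h)\lesssim\omega$, where $P^h$ is the law of the cloud drawn from $(\kappa_i^h)$.

Let $\mathsf K$ be the conditional law of $\mathbb V$ given $\widetilde G$ under $P_{y^0}$. It does not depend on $y$. Reweighting the joint law of $(\mathbb V,\xi)$ by $e^{\langle h,\widetilde G\rangle}$ leaves this conditional law unchanged. After reweighting, $\mathbb V\sim P^h$ and $\xi\sim\mathcal N(h/p,I)$ are independent.

Recentering $\xi$ costs at most $\|h\|/p\lesssim\omega$, and replacing $P^h$ by $P_y$ costs $\lesssim\omega$. Hence $\mathsf K$ maps $\mathrm{Law}(\widetilde G\mid Y=y)$ to within $\lesssim\omega$ of $P_y$. The first bound completes the proof. ■

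**Lemma 13.** *Uniformly on $\mathcal R$, $\mathrm{TV}\big(M_R,\mathcal N(0,I+\Theta)\big)\to0$.*

*Proof:* For $\ell_1\le\ell_0$, let $h_1,\dots,h_d$ be an orthonormal basis of harmonics of degrees $1,\dots,\ell_1$. Set $g_a(y)=\langle f_y,h_a\rangle$ and $F_a=\langle S(Y),h_a\rangle$. Gaussian integration by parts shows that $F$ has the Stein matrix
$$\Gamma_{ab}=\frac1p\sum_{i,j}R^*_{ij}\big\langle\nabla g_a(Y_i),\nabla g_b^\sharp(Y_j)\big\rangle .$$
Since $\sum_ah_a^2=d$, Bessel's inequality gives $\sum_a\|\nabla^2g_a\|_{\rm HS}^2\le2d/\delta^2$ pointwise. Since $(R^*)^2\preceq2KR^*$, Mehler's formula gives, for $h_a\in H_\ell$,
$$\sum_i\mathbb E\Big|\sum_jR^*_{ij}\nabla g_a(Y_j)\Big|^2\le2K\sum_kk\,w_{\ell k}(1-\delta)^k\sum_{i,j}(R^*_{ij})^k\le\frac{8Ksp}\delta .$$
Both bounds also hold for $g_a^\sharp$. The Poincaré inequality for $Y$, whose constant is at most $2K$, yields
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_{\rm HS}^2\le\frac{CK^2s\,d^2}{\delta^3p}. \tag{11}$$
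Apply Lemma 11 in $\mathcal E$, with $\Sigma=\mathrm{cov}(F)$, $\Sigma_0=I-B$ and $\eta=\delta$. In case (B), take $\ell_1=\ell_0$. Then $\Sigma+\Sigma_0=I+\Theta$, and the distance is $\lesssim\omega$.

In case (A), keep $\ell_1$ fixed, so that (11) tends to zero. The omitted components of $S(Y)$, and those of its Gaussian counterpart, have second moment at most $4s\sum_{\ell>\ell_1}d_\ell b_\ell$. A shift by $\mu$ changes $\mathcal N(0,I-B)$ by at most $\|\mu\|/\sqrt\delta$ in total variation. Letting $p\to\infty$ and then $\ell_1\to\infty$ completes the proof. ■
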